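# Confidence Sets of Oracle Size Based on the Adaptive LASSO Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, confidence sets based on a consistently tuned adaptive LASSO estimator are larger than least squares sets by an order of magnitude. We ask whether, in growing dimension, a set that is valid for every parameter can be as small as the set of an oracle who knows the zero coefficients. For Gaussian regression with arbitrary regressors of full rank we give a necessary and sufficient condition. The oracle size is attainable for all high-dimensional symmetric convex shapes if and only if the ratios of least squares variance to oracle variance are bounded and, for every $\epsilon>0$, only boundedly many of them exceed $2+\epsilon$. In that case it is attained by a set centred at the adaptive LASSO estimator, with coverage guaranteed in finite samples. For simultaneous intervals with individual lengths we also determine the optimal length under weak dependence. There the critical variance ratio is 3.

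## 1 Introduction

> More is different.
>
> *Philip W. Anderson*

The adaptive LASSO estimator of Zou (2006) has the oracle property of Fan and Li (2001). If the nonzero coefficients are large enough, it behaves like least squares applied to the relevant regressors alone. For correlated regressors this is a gain in efficiency, and one would like to turn it into smaller confidence sets.

The theory in fixed dimension is discouraging. Sets built on the oracle distribution fail to be *honest*, that is, to keep their level over the whole parameter space (Leeb and Pötscher, 2005). Pötscher (2009) proved that honest sets containing a sparse estimator cannot shrink at the rate $n^{-1/2}$. Pötscher and Schneider (2010) computed the loss for orthogonal regressors. For general regressors and componentwise tuning, Amann (2018) and Amann and Schneider (2018) found the set that separates asymptotic coverage 0 from coverage 1. It exceeds the least squares ellipsoid by a diverging factor. For a single coefficient, even intervals of arbitrary centre and random length gain only a limited amount over least squares (Pratt, 1961; Armstrong and Kolesár, 2018).

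Less is known in growing dimension. Honest Euclidean balls can adapt to a submodel, because their loss can be estimated (Li, 1989; Baraud, 2004; Nickl and van de Geer, 2013). The maximal width of an honest band cannot adapt in rate (Genovese and Wasserman, 2008). Statements about rates do not decide our question, since the oracle typically gains a constant factor. Debiased LASSO intervals can be efficient, but their guarantees restrict the sparsity of the parameter (van de Geer et al., 2014; Cai and Guo, 2017). Empirical Bayes intervals gain length by controlling only the average coverage (Armstrong et al., 2022; Ling et al., 2026).

In this paper we determine when honest inference can retain the full gain of the oracle. The answer, Theorem 7, holds for every sequence of full-rank designs. The oracle size is attainable for all high-dimensional shapes exactly when least squares has, apart from a few directions, at most twice the variance of the oracle. For inference on the nonzero coefficients, this says that the relevant and the irrelevant regressors span spaces at an angle of at least $45^\circ$.

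The gain comes from a data-dependent radius. The difference between the unrestricted and the restricted least squares estimator is a noisy observation of the bias of the latter. If the variance ratio is at most 2, adding further noise turns this difference into a copy of the unknown estimation error. The converse covers all procedures and all centres. It uses a rank-one matrix which the data cannot locate, but which enlarges the spectral norm of the error.

Particular shapes can tolerate more. Suppose that $g$ coefficients have least squares standard errors $s_j$ and oracle standard errors $r_j$. Under weak dependence, Theorem 9 shows that the optimal half-length of honest simultaneous intervals is
$$\sqrt{2\log g}\;\max\Big(r_j,\ \tfrac12\sqrt{r_j^2+s_j^2}\Big)$$
to first order. For $k$ independent Gaussian regressors, the two thresholds become $k/n=1/2$ and $k/n=2/3$.

Several tools are borrowed. The treatment of the selected model is in the spirit of Berger and Boos (1994) and Zrnic and Fithian (2024). The second moment calculations for rank-one matrices follow Perry et al. (2018) and Banks et al. (2018). The sparse alternatives behind Theorem 9 are those of Ingster (1997) and Donoho and Jin (2004).

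Section 2 fixes the setting, and Section 3 constructs the confidence sets. Section 4 proves the characterization. Section 5 treats simultaneous intervals and an example, and Section 6 concludes. Auxiliary results are collected in Section A.

## 2 Setting

> Since all models are wrong the scientist must be alert to what is importantly wrong.
>
> *George Box*

### 2.1 Model assumptions

i. We observe $y=\mathbf X\beta+\varepsilon$ with $\beta\in\mathbb R^k$ and $\varepsilon\sim\mathcal N(0,I_n)$. The error variance is thus known and normalized to 1.

ii. The matrix $\mathbf X$ is non-stochastic, with columns $X_1,\dots,X_k$ and rank $k$.

iii. The level $1-\alpha\in(0,1)$ is fixed. Everything else may depend on $n$, and limits refer to $n\to\infty$.

### 2.2 Definition of the estimators

The least squares estimator $\hat\beta^{\rm LS}$ has covariance matrix $\Sigma=(\mathbf X'\mathbf X)^{-1}$. For a model $S\subseteq\{1,\dots,k\}$, let $\hat\beta^S\in\mathbb R^k$ be the least squares estimator restricted to vanish outside $S$, and let $\Sigma^S$ be its covariance matrix. Put
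$$D=\hat\beta^{\rm LS}-\hat\beta^S,\qquad \Gamma=\Sigma-\Sigma^S,\qquad \nu=\beta-\mathbb E_\beta\hat\beta^S .$$
The vectors $\mathbf X\hat\beta^S$ and $\mathbf XD$ are projections of $y$ onto orthogonal subspaces. Hence
$$\beta-\hat\beta^S=\nu+U,\qquad D=\nu+V,\tag{1}$$
with independent $U\sim\mathcal N(0,\Sigma^S)$ and $V\sim\mathcal N(0,\Gamma)$. If $\beta$ vanishes outside $S$, then $\nu=0$.

We write $s_j^2=\Sigma_{jj}$, $r_j^2=\Sigma^S_{jj}$ and $\tau_j^2=s_j^2-r_j^2$. The largest eigenvalue of the correlation matrix of $(\hat\beta^{\rm LS}_j)_{j\in S}$ is denoted by $\rho$.

The adaptive LASSO estimator $\hat\beta^{\rm A}$ minimizes
$$\|y-\mathbf Xb\|_2^2+2\sum_{j=1}^k\lambda_j|b_j|/|\hat\beta^{\rm LS}_j| .$$
As in Amann (2018), a set $\mathcal P=\{j:\lambda_j=0\}$ of components may be left unpenalized. For $j\notin\mathcal P$ we assume
$$\lambda_j\ge 2t^2s_j\|X_j\|_2,\qquad\text{where } t=\sqrt{2\log(2kn/\alpha)} .$$
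The selected model is $\hat S=\mathcal P\cup\{j:\hat\beta^{\rm A}_j\ne0\}$.

For $S\supseteq\mathcal P$, let $\mathcal B(S)$ consist of all $\beta$ that vanish outside $S$ and satisfy
$$|\beta_j|\ge4ts_j\quad\text{for } j\in S\setminus\mathcal P,\qquad 4\rho\sum_{j\in S\setminus\mathcal P}\lambda_j^2s_j^2/\beta_j^2\le1 .$$
The oracle property holds on this set, as Lemma 4 will show. If the eigenvalues of $\mathbf X'\mathbf X/n$ are bounded away from $0$ and $\infty$ and $\lambda_j\asymp\log n$, it suffices that the penalized nonzero coefficients exceed a constant times $\sqrt{|S|/n}\,\log n$. We measure size on $\mathcal B(S)$, but always require coverage on all of $\mathbb R^k$.

### 2.3 Notation

The target of inference is $\mathbf A\beta$ for a $q\times k$ matrix $\mathbf A$. A *shape* is a nonzero seminorm $N$ on $\mathbb R^q$.

**Definition 1.** A *confidence ball* is a pair of statistics $\hat c\in\mathbb R^q$ and $\hat R\in[0,\infty]$. It is *honest* if $\mathbb P_\beta(N(\mathbf A\beta-\hat c)\le\hat R)\ge1-\alpha$ for all $\beta\in\mathbb R^k$.

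**Definition 2.** Let $\mathbf A\Sigma^S\mathbf A'$ be nonsingular. Choose an invertible matrix $\mathbf T$ with
$$\mathbf{TA}\Sigma^S\mathbf A'\mathbf T'=I_q,\qquad \mathbf{TA}\Sigma\mathbf A'\mathbf T'=\operatorname{diag}(\kappa_1,\dots,\kappa_q).$$
We call $\kappa_1\ge\dots\ge\kappa_q\ge1$ the *variance ratios* and put $m_\epsilon=\#\{i:\kappa_i>2+\epsilon\}$. Furthermore,
$$\omega=\mathbb E\,N(\mathbf AU),\qquad \varsigma=\max_{\|x\|_2\le1}N(\mathbf T^{-1}x).$$
A sequence of shapes is *high-dimensional* if $\omega/\varsigma\to\infty$. For such shapes, a sequence of balls has *oracle size* if
$$\sup_{\beta\in\mathcal B(S)}\mathbb P_\beta\big(\hat R>(1+\delta)\omega\big)\to0\qquad\text{for every }\delta>0 .$$

The oracle uses the $(1-\alpha)$-quantile of $N(\mathbf AU)$ as its radius. By Lemma 11 this quantile is $\omega+O(\varsigma)$, which explains the name. If $q\to\infty$, then $x\mapsto\|\mathbf Tx\|_p$ is high-dimensional for every $p\in[1,\infty]$.

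The spectral and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$. The Loewner order is $\preceq$, and $\bar\Phi$ is the standard normal tail function.

## 3 Construction of the confidence sets

> Trust, but verify.
>
> *Russian proverb*

### 3.1 A fixed model

We start with a fixed model $S$, which may be wrong. Let $W$ be a centred Gaussian vector, independent of the data, such that $\mathbf TW$ has covariance matrix $\operatorname{diag}((2-\kappa_i)_+)$. Define
$$\varphi(x)=\mathbb E\,N(x+W),\qquad R^S=\varphi(\mathbf AD)+\varsigma\sqrt{2\kappa_1\log(2/\alpha)} .$$
If $\mathbf A\Sigma^S\mathbf A'$ is singular, we set $R^S=\infty$.

**Proposition 3.** *For every $\beta\in\mathbb R^k$,*
$$\mathbb P_\beta\big(N(\mathbf A(\beta-\hat\beta^S))\le R^S\big)\ge1-\alpha/2 .$$
*If $\mathbf A\Sigma^S\mathbf A'$ is nonsingular and $\epsilon,u>0$, then with probability at least $1-e^{-u^2/2}$,*
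$$R^S\le\sqrt{1+\epsilon}\,\omega+N(\mathbf A\nu)+\varsigma\sqrt{\kappa_1}\Big(\sqrt{m_\epsilon}+\sqrt{2\log(2/\alpha)}+u\Big).\tag{2}$$

**Proof** Only the nonsingular case needs an argument. The vector $\mathbf T(\mathbf AV+W)$ has independent components with variances
$$\kappa_i-1+(2-\kappa_i)_+=\max(1,\kappa_i-1),$$
whereas $\mathbf{TA}U$ is standard normal. By Lemma 11(a), the variable
$$N(\mathbf A\nu+\mathbf AU)-\varphi(\mathbf A\nu+\mathbf AV)$$
therefore has nonpositive expectation, whatever $\nu$ is.

Write $\mathbf{TA}U=z_1$ and $\mathbf{TA}V=\operatorname{diag}(\sqrt{\kappa_i-1})z_2$ with $(z_1,z_2)$ standard normal. The variable above is $\varsigma$-Lipschitz in $z_1$ and $\varsigma\sqrt{\kappa_1-1}$-Lipschitz in $z_2$. It is hence $\varsigma\sqrt{\kappa_1}$-Lipschitz in $(z_1,z_2)$. Lemma 11(b) and (1) give the first claim.

For the second claim, note that $\max(1,\kappa_i-1)\le1+\epsilon+\kappa_1\mathbb 1\{\kappa_i>2+\epsilon\}$. Lemma 11(a) and the triangle inequality yield
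$$\mathbb E\varphi(\mathbf AV)\le\sqrt{1+\epsilon}\,\omega+\varsigma\sqrt{\kappa_1m_\epsilon}.$$
Since $\varphi(\mathbf AD)\le\varphi(\mathbf AV)+N(\mathbf A\nu)$, Lemma 11(b) proves (2). ❑

### 3.2 The selected model

We call the selection *clear* if $|\hat\beta^{\rm LS}_j|\ge3ts_j$ for all $j\in\hat S\setminus\mathcal P$ and $|\hat\beta^{\rm LS}_j|\le ts_j$ for all $j\notin\hat S$. We also use the event
$$E=\{|\hat\beta^{\rm LS}_j-\beta_j|<ts_j\text{ for all }j\},$$
whose complement has probability at most $ke^{-t^2/2}=\alpha/(2n)$.

The next lemma is a finite-sample form of the oracle property.

**Lemma 4.** Let $\beta\in\mathcal B(S)$. With probability at least $1-2/n$, we have $\hat S=S$, the selection is clear, and $\|\mathbf X(\hat\beta^{\rm A}-\hat\beta^S)\|_2\le1$.

**Proof** We work on $E$ and assume in addition that
$$|X_j'(y-\mathbf X\hat\beta^S)|\le t\|X_j\|_2\quad(j\notin S),\qquad |\hat\beta^S_j-\beta_j|\le ts_j\quad(j\in S).$$
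Since $\nu=0$, each of these three requirements fails with probability at most $\alpha/(2n)$.

Let $\tilde\beta$ minimize the adaptive LASSO criterion among the vectors vanishing outside $S$. Its optimality conditions give $\hat\beta^S-\tilde\beta=\Sigma^Sw$, where $w$ vanishes outside $S\setminus\mathcal P$ and satisfies $|w_j|\le\lambda_j/|\hat\beta^{\rm LS}_j|\le2\lambda_j/|\beta_j|$ on that set. Therefore
$$\|\mathbf X(\hat\beta^S-\tilde\beta)\|_2^2=w'\Sigma^Sw\le w'\Sigma w\le\rho\sum_js_j^2w_j^2\le1 .$$
As $t\ge1$, we obtain for $j\notin S$ that
$$|X_j'(y-\mathbf X\tilde\beta)|\le2t\|X_j\|_2\le\frac{\lambda_j}{ts_j}\le\frac{\lambda_j}{|\hat\beta^{\rm LS}_j|}.$$
So $\tilde\beta$ satisfies the optimality conditions of the unrestricted problem, and $\tilde\beta=\hat\beta^{\rm A}$.

For $j\in S\setminus\mathcal P$ we have $|\tilde\beta_j-\beta_j|\le(1+t)s_j<|\beta_j|$. This shows $\hat S=S$. On $E$ the selection is then clear by the definition of $\mathcal B(S)$. ❑

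Let $R_0$ be the maximum of $N(\mathbf A(b-\hat\beta^{\rm A}))$ over all $b$ with $|b_j-\hat\beta^{\rm LS}_j|\le ts_j$ for every $j$. Our ball has centre $\mathbf A\hat\beta^{\rm A}$ and radius
$$\hat R^{\rm A}=\begin{cases}\min\big(R_0,\ R^{\hat S}+N(\mathbf A(\hat\beta^{\rm A}-\hat\beta^{\hat S}))\big)&\text{if the selection is clear,}\\ R_0&\text{else.}\end{cases}$$

**Proposition 5.** *The ball $(\mathbf A\hat\beta^{\rm A},\hat R^{\rm A})$ is honest for every sample size, design and shape.*

**Proof** Fix $\beta$ and consider the non-stochastic model $S_\beta=\mathcal P\cup\{j:|\beta_j|>2ts_j\}$. On $E$, the ball with radius $R_0$ covers $\mathbf A\beta$, and a clear selection forces $\hat S=S_\beta$. Thus our ball covers $\mathbf A\beta$ whenever both $E$ and the coverage event of Proposition 3 for $S_\beta$ occur. Each of them fails with probability at most $\alpha/2$. ❑

Remark. The same proof applies if $\mathbf A$ and $N$ are specified for each model in advance and those belonging to $\hat S$ are used. In particular, the target may be the vector of selected coefficients.

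## 4 Attainability of the oracle size

> Absence of evidence is not evidence of absence.
>
> *Douglas Altman and Martin Bland*

### 4.1 A reduction

An honest procedure keeps its level if $\beta$ is drawn at random. Fix $S\supseteq\mathcal P$ and let $\pi=\mathcal N(\beta^0,n\Sigma^S)$. Here $\beta^0$ vanishes outside $S$, and its other entries are so large that $\pi(\mathcal B(S))\ge1-1/n$. All our lower bounds perturb $\pi$ in the following way.

**Lemma 6.** Let $\mathbf B\in\mathbb R^{p\times k}$ and $a,b\ge0$ satisfy
$$\tfrac n{n+1}\mathbf B\Sigma^S\mathbf B'\succeq a^2I_p,\qquad \mathbf B\Gamma\mathbf B'\succeq b^2I_p .$$
For every random vector $\xi$ in $\mathbb R^p$ there are a random parameter $\beta$ and an observation $y$ with conditional law $\mathcal N(\mathbf X\beta,I_n)$ such that
$$y=\Psi(\xi+\zeta,Z),\qquad \mathbf B\beta=m(Z)+a\eta+b\xi .$$
Here $\xi,\zeta,\eta,Z$ are independent and $\zeta,\eta\sim\mathcal N(0,I_p)$. The maps $\Psi$ and $m$ and the law of $Z$ do not depend on the law of $\xi$. If $\xi=0$, then $\beta\sim\pi$.

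**Proof** Put $\mathbf K=b\,\Gamma\mathbf B'(\mathbf B\Gamma\mathbf B')^{-1}$, with $\mathbf K=0$ if $b=0$. Then $\mathbf{BK}=bI_p$, and for $b>0$
$$\mathbf{KK}'\preceq\Gamma\mathbf B'(\mathbf B\Gamma\mathbf B')^{-1}\mathbf B\Gamma\preceq\Gamma .$$
Draw independently $\xi$, $\zeta$, $\vartheta\sim\pi$, $U_0\sim\mathcal N(0,\Sigma^S)$, $V_0\sim\mathcal N(0,\Gamma-\mathbf{KK}')$ and $e\sim\mathcal N(0,I_n-\mathbf X\Sigma\mathbf X')$. Set
$$\beta=\vartheta+\mathbf K\xi,\qquad y=\mathbf X\big(\vartheta+U_0+\mathbf K(\xi+\zeta)+V_0\big)+e .$$
Then $y-\mathbf X\beta$ is standard normal and independent of $\beta$.

The vector $\vartheta-\mathbb E(\vartheta\mid\vartheta+U_0)$ has law $\mathcal N(0,\frac n{n+1}\Sigma^S)$ and is independent of $\vartheta+U_0$. After enlarging the probability space, we can split its image under $\mathbf B$ into independent Gaussian vectors $a\eta$ and $\eta_0$. Take $Z=(\vartheta+U_0,\eta_0,V_0,e)$. ❑

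We write $\mathbb Q_1$ for the resulting probability measure and $\mathbb Q_0$ for the one with $\xi=0$. Let $Y=\xi+\zeta$, and let $\mathcal F$ be the $\sigma$-algebra generated by $(Y,Z)$. Every statistic is $\mathcal F$-measurable.

Given $\xi$, the likelihood ratio on $\mathcal F$ is $\Lambda_\xi=\exp(\langle\xi,Y\rangle-\|\xi\|_2^2/2)$. It satisfies $\mathbb E_0\Lambda_\xi\Lambda_{\tilde\xi}=e^{\langle\xi,\tilde\xi\rangle}$. With an independent copy $\tilde\xi$ of $\xi$, the Cauchy–Schwarz inequality gives
$$\mathbb Q_1(F)^2\le\mathbb Q_0(F)\;\mathbb E\,e^{\langle\xi,\tilde\xi\rangle}\qquad\text{for }F\in\mathcal F.\tag{3}$$

### 4.2 The characterization

**Theorem 7.** *Consider any sequence of designs, models $S\supseteq\mathcal P$ and targets $\mathbf A$ such that $q\to\infty$ and $\mathbf A\Sigma^S\mathbf A'$ is nonsingular. The following statements are equivalent.*

*(a) The sequence $\kappa_1$ is bounded, and $m_\epsilon$ is bounded for every $\epsilon>0$.*

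*(b) For every high-dimensional sequence of shapes, the honest ball $(\mathbf A\hat\beta^{\rm A},\hat R^{\rm A})$ has oracle size.*

*(c) For every high-dimensional sequence of shapes, some honest ball has oracle size. This ball may depend on $S$.*

**Proof** Assume (a) and let $\beta\in\mathcal B(S)$. Every vector $x$ vanishing outside $S$ satisfies $\|\mathbf{TA}x\|_2\le\|\mathbf Xx\|_2$, because $\mathbf{TA}\Sigma^S\mathbf A'\mathbf T'=I_q$. On the event of Lemma 4 we therefore have $\hat R^{\rm A}\le R^S+\varsigma$. Now use (2) with $\nu=0$, $u=\sqrt{\omega/\varsigma}$ and arbitrarily small $\epsilon$. This proves (b), and (b) clearly implies (c).

Suppose that (c) holds and (a) fails. It suffices to define suitable shapes along a subsequence, since $N(x)=\|\mathbf Tx\|_2$ can be used for the remaining $n$. For the shapes chosen below, let $(\hat c,\hat R)$ be honest and of oracle size.

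We then have $\mathbb Q_0(\hat R>(1+\delta)\omega)\to0$. If $\mathbb Ee^{\langle\xi,\tilde\xi\rangle}$ is bounded, (3) gives the same limit under $\mathbb Q_1$. Honesty then implies
$$\liminf\ \mathbb Q_1\big(N(\mathbf A\beta-\hat c)\le(1+\delta)\omega\big)\ge1-\alpha\qquad\text{for every }\delta>0.\tag{4}$$
We contradict (4) for each of the two ways in which (a) can fail.

*Case 1: $\kappa_1\to\infty$ along a subsequence.* Let $N(x)$ be the Euclidean norm of the first $\min(q,\lfloor\sqrt{\kappa_1}\rfloor)$ entries of $\mathbf Tx$. Then $\varsigma=1$, $\omega\to\infty$ and $\omega\le\kappa_1^{1/4}$.

Apply Lemma 6 to the first row of $\mathbf{TA}$, with $a=0$, $b=\sqrt{\kappa_1-1}$ and $\xi$ uniform on $[0,1]$. For $\delta=1$, the event in (4) confines $\xi$ to an $\mathcal F$-measurable interval of length $4\omega/b\to0$. The conditional density of $\xi$ given $\mathcal F$ is at most $e^{|Y|+1/2}$. Hence the probability in (4) tends to 0.

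*Case 2: $m_\epsilon\to\infty$ along a subsequence, for some $\epsilon>0$.* Let $d=\lfloor\sqrt{m_\epsilon}\rfloor$, and let $\mathbf T_d$ consist of the first $d^2$ rows of $\mathbf T$. Identify $\mathbb R^{d^2}$ with the $d\times d$ matrices and take
$$N(x)=d^{-1/2}\|\mathbf T_dx\| .$$
Then $\varsigma=d^{-1/2}$, and $\omega\to2$ by (9) in the appendix. So these shapes are high-dimensional.

Apply Lemma 6 with $\mathbf B=\mathbf T_d\mathbf A$, $a=\sqrt{n/(n+1)}$ and $b=\sqrt{1+\epsilon}$. Fix $\theta\in(1,b)$ and put $\mu=\theta/b<1$. For independent vectors $x,z$, uniform on $\{-1,1\}^d$, let
$$\Xi=xz'/d,\qquad \xi=\mu\sqrt d\;\Xi .$$
With $Q=(x'\tilde x)(z'\tilde z)/d$ we have $\langle\xi,\tilde\xi\rangle=\mu^2Q$ and $\langle\Xi,\tilde\Xi\rangle=Q/d$. Normalized sums of random signs are sub-Gaussian with constant 1, so for $|u|<1$
$$\mathbb Ee^{uQ}\le\mathbb E\exp\Big(\frac{u^2(x'\tilde x)^2}{2d}\Big)\le(1-u^2)^{-1/2}.$$
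Consequently $C=\sup_d\mathbb E\big[(1+Q^2)e^{\mu^2Q}\big]$ is finite, and (4) applies.

We next show that the data cannot locate $\Xi$. Let $H$ be an $\mathcal F$-measurable matrix with $\|H\|_F^2\le cd$. Write $\mathbb E_\xi$ for integration over $\xi$ with $Y$ held fixed. The Cauchy–Schwarz inequality gives
$$\mathbb E_1\langle H,\Xi\rangle^2=\mathbb E_0\big\langle H\otimes H,\ \mathbb E_\xi[\Lambda_\xi\,\Xi\otimes\Xi]\big\rangle\le cd\,\Big(\mathbb E\big[(Q/d)^2e^{\mu^2Q}\big]\Big)^{1/2}\le c\sqrt C.\tag{5}$$

Choose $\epsilon_0\in(0,\min(1,\theta-1))$ so small that
$$\frac{2\epsilon_0\sqrt C}{(\theta-1-\epsilon_0)^2}<1-\alpha,\tag{6}$$
and let $\phi$ and $\delta_0$ be as in Lemma 14. Put $H=d^{-1/2}(\mathbf T_d\hat c-m(Z))$ and $G=d^{-1/2}\eta$. Then
$$N(\mathbf A\beta-\hat c)=\|aG+\theta\Xi-H\|=\phi(\theta\Xi-H)+o_p(1).$$
The last step uses $a\to1$, the independence of $G$ from $(\Xi,H)$, and Lemma 11(b).

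Take $\delta=\delta_0/4$. Up to an event of vanishing probability, the event in (4) implies $\phi(\theta\Xi-H)\le2+\delta_0$. By Lemma 14 this gives
$$\|\theta\Xi-H\|\le1+\epsilon_0,\qquad \|\theta\Xi-H\|_F^2\le\epsilon_0d .$$
Since $\Xi$ has rank one and norm one, it follows for large $d$ that
$$\langle H,\Xi\rangle\ge\theta-1-\epsilon_0,\qquad \|H\|_F^2\le2\epsilon_0d .$$
Apply (5) to $H\,\mathbb 1\{\|H\|_F^2\le2\epsilon_0d\}$. By Markov's inequality, the probability of the last display is at most the left-hand side of (6). This contradicts (4). ❑

Remark. For the target $(\beta_j)_{j\in S}$, the numbers $1/\kappa_i$ are the eigenvalues of $(\mathbf X_S'\mathbf X_S)^{-1}\mathbf X_S'(I-\Pi)\mathbf X_S$, where $\Pi$ projects onto the span of the irrelevant regressors. These are the squared sines of the principal angles between the two spans, completed by ones if necessary. Thus the ratio 2 corresponds to an angle of $45^\circ$.

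Remark. Stronger lower bounds on the nonzero coefficients do not weaken condition (a), because $\beta^0$ can be taken arbitrarily large. The theorem is also consistent with Pötscher (2009). A high-dimensional shape forces even the oracle's radius to be a diverging multiple of $\varsigma$.

Remark. The ball can be large when the selection is not clear. One may split $\alpha$ and intersect it with the least squares ball of the same shape. Under (a), splitting $\alpha$ changes neither radius to first order. The intersection is then never larger than the least squares set to first order, and it has oracle size on $\mathcal B(S)$.

## 5 Simultaneous confidence intervals

> You will go most safely by the middle way.
>
> *Ovid*

We now let each coefficient have its own length. Intervals $I_j$ are called honest if, for every $\beta$, they all cover their coefficients with probability at least $1-\alpha$. For a nonempty model $S$ put $g=|S|$, $L=2+\log g$ and
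$$\ell_j=\sqrt{2L}\,\max\Big(r_j,\ \tfrac12\sqrt{r_j^2+s_j^2}\Big).$$
The oracle's Bonferroni intervals have half-length $(1+o(1))r_j\sqrt{2L}$ as $g\to\infty$. Note that $\ell_j=r_j\sqrt{2L}$ exactly when $s_j^2\le3r_j^2$.

### 5.1 Construction of the intervals

A substantial bias in many more than $\sqrt g$ coefficients can be detected. For the few coefficients in which it may go unnoticed, we use the midpoint of $\hat\beta^S_j$ and $\hat\beta^{\rm LS}_j$, which halves it.

Let $Z_0$ be standard normal and $S^*=\{j\in S:\tau_j^2\ge s_j^2/L\}$. Define
$$f(x)=\exp\Big(\frac{\min(x^2,2L)}4-\frac L2\Big),\qquad F(v)=\mathbb Ef(v+Z_0),$$
$$T=\sum_{j\in S^*}\big(f(D_j/\tau_j)-F(0)\big).$$
With $h_0=48L\rho/\alpha$ and $\hat h=\max(h_0,2T)$, let
$$J^S_j=\Big[\hat\beta^S_j\pm\Big(\ell_j+|D_j|+\big(2+2\sqrt{\log\hat h}\,\big)s_j\Big)\Big].$$

**Proposition 8.** *For every $\beta\in\mathbb R^k$ we have $\mathbb P_\beta(\beta_j\in J^S_j\text{ for all }j\in S)\ge1-\alpha/2$. If $\nu=0$, then $\mathbb P_\beta(\hat h>h_0)\le L^{-1/2}$.*

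**Proof** For $j\in S^*$ put $v_j=|\nu_j|/\tau_j$. Let $\Delta=\mathbb ET=\sum_{j\in S^*}(F(v_j)-F(0))$. Every summand is nonnegative, since $|v+Z_0|$ is stochastically larger than $|Z_0|$.

We first bound the variance of $T$. As $0<f\le1$, the function $2f-f^2$ is nondecreasing in $|x|$. Therefore
$$\mathbb Ef(v+Z_0)^2\le\mathbb Ef(Z_0)^2+2(F(v)-F(0)).$$
Direct integration gives $\mathbb Ef(Z_0)^2\le e^{-L}(2\sqrt{L/\pi}+1)\le\sqrt L/g$. Since $\Gamma\preceq\Sigma$, the correlation matrix of $(D_j)_{j\in S^*}$ has norm at most $L\rho$. Lemma 12 now yields
$$\operatorname{Var}T\le L\rho\,(\sqrt L+2\Delta).$$
For $\nu=0$, Chebyshev's inequality proves the second claim. If $\Delta>h_0$, it gives $\mathbb P(2T<\Delta)\le12L\rho/\Delta\le\alpha/4$. In all cases, $\hat h\ge h:=\max(h_0,\Delta)$ with probability at least $1-\alpha/4$.

It remains to show that the intervals with $h$ in place of $\hat h$ fail with probability at most $\alpha/4$. Put $c=2\sqrt{\log h}$. If the $j$-th interval misses $\beta_j$, then $\hat\beta^S_j$, $\hat\beta^{\rm LS}_j$ and their midpoint all have an error larger than $\ell_j+(2+c)s_j$.

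If $j\notin S^*$, then $s_j\sqrt{2L}\le\ell_j+2s_j$, so a miss implies $|\hat\beta^{\rm LS}_j-\beta_j|>s_j(\sqrt{2L}+c)$. If $j\in S^*$ and $v_j\le2$, a miss implies $|U_j|>r_j(\sqrt{2L}+c)$. In both cases its probability is at most $e^{-L-c^2/2}$.

For the remaining coefficients define
$$\varrho(v)=\begin{cases}\sqrt{L-v^2}&0\le v\le\sqrt{L/2},\\ (\sqrt{2L}-v)_+&v>\sqrt{L/2}.\end{cases}$$
We claim that a miss has probability at most $2\bar\Phi(\varrho(v_j)+c)$. For $v_j>\sqrt{2L}$ this follows from the error of $\hat\beta^{\rm LS}_j$. Otherwise we use the midpoint. By (1) its error is $\nu_j/2+U_j-V_j/2$, with standard deviation $\sigma_j=(r_j^2+\tau_j^2/4)^{1/2}\le s_j$. The claim then follows from
$$\tau_jv/2+\sigma_j\varrho(v)\le\sqrt{L(\sigma_j^2+\tau_j^2/4)}\le\ell_j\qquad(0\le v\le\sqrt{2L}).\tag{7}$$
For $v\le\sqrt{L/2}$, the first inequality in (7) is the Cauchy–Schwarz inequality. On $[\sqrt{L/2},\sqrt{2L}]$ its left-hand side is affine, and it holds at both endpoints.

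The function $e^{x^2/2}\bar\Phi(x)$ is decreasing. Hence $\bar\Phi(\varrho+c)\le e^{-c^2/2}\bar\Phi(\varrho)$. Moreover,
$$\bar\Phi(\varrho(v))\le F(v).\tag{8}$$
Indeed, for $v\le\sqrt{L/2}$ we have $\varrho(v)\ge v$, and so
$$F(v)\ge f(2v)\bar\Phi(v)=e^{v^2-L/2}\bar\Phi(v)\ge\bar\Phi(\varrho(v)).$$
For larger $v$ we use $F(v)\ge\mathbb P(v+Z_0\ge\sqrt{2L})$.

Finally, $F(0)\le\sqrt2\,e^{-L/2}$, whereas $F(v)\ge\frac{1+e}2e^{-L/2}$ for $v\ge2$. Thus $F(v)\le5(F(v)-F(0))$ for $v\ge2$. Summing over $j$ and using (8), the probability of any miss is at most
$$e^{-c^2/2}(ge^{-L}+10\Delta)\le11/h\le\alpha/4 .$$
❑

If the selection is clear and $j\in\hat S$, let $I^{\rm A}_j$ be the smallest interval centred at $\hat\beta^{\rm A}_j$ that contains $J^{\hat S}_j$. In all other cases use $[\hat\beta^{\rm LS}_j\pm ts_j]$ in place of $J^{\hat S}_j$. By the proof of Proposition 5, these $k$ intervals are honest for every design.

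### 5.2 The optimal length

**Theorem 9.** *Let $S\supseteq\mathcal P$. Suppose that $g\to\infty$, $\max_{j\in S}s_j/r_j=O(1)$ and $\log\rho=o(\log g)$. For every $\epsilon\in(0,1)$,*
$$\sup_{\beta\in\mathcal B(S)}\ \max_{j\in S}\ \mathbb P_\beta\big(|I^{\rm A}_j|>2(1+\epsilon)\ell_j\big)\to0 .$$
*On the other hand, all honest intervals $(I_j)_{j\in S}$ satisfy*
$$\limsup_{n\to\infty}\ \inf_{\beta\in\mathcal B(S)}\ \frac1g\sum_{j\in S}\mathbb P_\beta\big(|I_j|\le2(1-\epsilon)\ell_j\big)\le\alpha .$$

The bound $\alpha$ cannot be lowered, since a procedure may report empty intervals with probability almost $\alpha$.

**Proof** On $\mathcal B(S)$, Lemma 4 and Proposition 8 show that, with probability tending to 1, the selection is clear, $\hat S=S$, $|\hat\beta^{\rm A}_j-\hat\beta^S_j|\le s_j$ and $\hat h=h_0$. Also $D_j=O_p(s_j)$ and $\log h_0=o(L)$. As $\ell_j\ge s_j\sqrt{L/2}$, the first claim follows.

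For the second claim, call $I_j$ *short* if $|I_j|\le2(1-\epsilon)\ell_j$. Suppose the claim fails. Then, along a subsequence and for some $\delta>0$, at least $\delta g$ indices satisfy
$$\int\mathbb P_\beta(I_j\text{ is short})\,\pi(d\beta)\ge\alpha+\delta .$$
By the pigeonhole principle and a further subsequence, we may retain $g^{1-o(1)}$ of these indices on which $\tau_j/r_j$ converges uniformly to some $b_*\in[0,\infty)$.

The correlation matrix of the corresponding $\hat\beta^S_j$ has norm $O(\rho)$. If $b_*^2>2$, the same holds for the $D_j$. Apply Lemma 13 with parameter $1/L$ to the first matrix and then, if $b_*^2>2$, to the second. We obtain a subset $J$ with $|J|=g^{1-o(1)}$ such that Lemma 6 applies to $\mathbf B\beta=(\beta_j/r_j)_{j\in J}$ with $a\to1$. If $b_*^2>2$ we can take $b\to b_*$. Otherwise we take $b=0$.

Put
$$w=(1-\epsilon/2)\sqrt{L\max(2,\,1+b_*^2/2)} .$$
For large $n$, a short interval $I_j/r_j$ with $j\in J$ has length less than $2w$. It therefore avoids one of the half-lines $(-\infty,m_j(Z)-w]$ and $[m_j(Z)+w,\infty)$.

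We will choose $\xi$ with independent components so that two properties hold. First, the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ on $\mathcal F$ tends to 0. Second, for some $c_0>0$, a short interval with $|Y_j|\le L^{1/4}$ misses with conditional probability at least $g^{-1+c_0}$ given $\mathcal F$.

If $b_*^2\le2$, take $\xi=0$. The conditional probability of a miss is at least $\bar\Phi(w/a)=g^{-(1-\epsilon/2)^2+o(1)}$.

If $b_*^2>2$, put
$$\mu=\frac{bw}{b^2+2a^2},\qquad u=\frac{2aw}{b^2+2a^2},\qquad p_0=L^{-1}g^{-1/2}e^{-\mu^2/2}.$$
Then $b\mu+au=w$ and $\mu^2+u^2/2=((1-\epsilon/2)^2+o(1))L/2$. Let $\xi_j$ take each of the values $\pm\mu$ with probability $p_0/2$, and the value 0 otherwise. The $\chi^2$-divergence on $\mathcal F$ is
$$\big(1+p_0^2(\cosh\mu^2-1)\big)^{|J|}-1\le e^{1/L^2}-1\to0 .$$
Uniformly over $|Y_j|\le L^{1/4}$,
$$\mathbb Q_1(\xi_j=\pm\mu\mid\mathcal F)=\frac{(p_0/2)\,e^{\pm\mu Y_j-\mu^2/2}}{1-p_0+p_0e^{-\mu^2/2}\cosh(\mu Y_j)}=g^{-1/2+o(1)}e^{-\mu^2}.$$
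Multiplying by $\bar\Phi(u)$ shows that each half-line has conditional probability at least $g^{-1/2-(1-\epsilon/2)^2/2+o(1)}$. So both properties hold in this case as well.

Let $K$ be the number of $j\in J$ for which $I_j$ is short and $|Y_j|\le L^{1/4}$. Given $\mathcal F$, the intervals are fixed and the $\beta_j$, $j\in J$, are independent. Honesty therefore gives
$$1-\alpha\le\mathbb E_1\exp(-Kg^{-1+c_0}).$$
Since $|J|g^{-1+c_0}/L\to\infty$, we obtain $\mathbb Q_1(K\ge|J|/L)\le\alpha+o(1)$. By the first property, $\mathbb E_0K/|J|\le\alpha+o(1)$. But $Y_j$ is standard normal under $\mathbb Q_0$, so the choice of $J$ gives $\mathbb E_0K/|J|\ge\alpha+\delta-o(1)$. This is a contradiction. ❑

### 5.3 Illustration

**Corollary 10.** *Let the entries of $\mathbf X$ be independent standard normal, and require honesty conditionally on $\mathbf X$. Suppose that $k/n\to\gamma\in(0,1)$, $|S|\to\infty$ and $|S|=o(n)$. For the target $(\beta_j)_{j\in S}$, the following holds almost surely.*

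*(a) Honest balls of oracle size exist for all high-dimensional shapes if and only if $\gamma\le1/2$.*

*(b) In the sense of Theorem 9, the optimal honest simultaneous intervals are longer than the oracle's by the factor*
$$\max\Big(1,\ \tfrac12\sqrt{\tfrac{2-\gamma}{1-\gamma}}\Big),$$
*which equals 1 if and only if $\gamma\le2/3$.*

**Proof** The inverses of $\Sigma^S_{SS}$ and $\Sigma_{SS}$ are Wishart matrices of dimension $|S|=o(n)$, with $n$ and $n-k+|S|$ degrees of freedom. By Theorem 6.1 in Wainwright (2019) and the Borel–Cantelli lemma, almost surely
$$\|n\Sigma^S_{SS}-I\|\to0,\qquad \|n\Sigma_{SS}-(1-\gamma)^{-1}I\|\to0 .$$
Thus $\rho\to1$, and all $\kappa_i$ and all $s_j^2/r_j^2$ with $j\in S$ converge uniformly to $1/(1-\gamma)$. Apply Theorems 7 and 9. ❑

At the two thresholds, the least squares sets are wider than ours by the factors $\sqrt2$ and $\sqrt3$.

Remark. For these designs and $\gamma\le1/2$, sample splitting removes the lower bound on the nonzero coefficients. Let $S$ now be a prespecified set of coefficients of interest. Compute an estimator $\tilde\beta$ from $n_1=o(n)$ observations, and apply Proposition 3 to $y-\mathbf X\tilde\beta$ on the others. The resulting ball is honest.

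Given $\mathbf X_S$ and $\tilde\beta$, the bias $\mathbf A\nu$ has the law of $\|(\beta-\tilde\beta)_{S^c}\|_2\,\mathbf AU$. By (2), the radius is at most $(1+o_p(1))\omega$ for every high-dimensional sequence of shapes fixed in advance, as soon as $\|\tilde\beta-\beta\|_2\to0$ in probability. For the LASSO this holds whenever $\beta$ has $o(n_1/\log k)$ nonzero entries, whatever their size (Wainwright, 2019, Chapter 7).

## 6 Conclusion

> We can only see a short distance ahead, but we can see plenty there that needs to be done.
>
> *Alan Turing*

When many quantities are covered at once, the efficiency promised by the oracle property can be used without giving up uniform coverage. For arbitrary full-rank designs, this is possible for every high-dimensional shape exactly up to the variance ratio 2, and a ball centred at the adaptive LASSO estimator achieves it. Simultaneous intervals with individual lengths extend the range to the ratio 3 under weak dependence. Beyond that ratio, Theorem 9 gives their exact first-order cost.

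The results assume Gaussian errors with known variance. Coverage holds in finite samples, whereas the statements on optimal size are asymptotic, and the lower-order terms have not been optimized. The optimal radius for a general shape beyond the threshold remains open.

## A Appendix

> Give us the tools, and we will finish the job.
>
> *Winston Churchill*

### A.1 Gaussian vectors

**Lemma 11.**

(a) Let $W_1,W_2$ be centred Gaussian vectors with $\operatorname{Cov}W_1\preceq\operatorname{Cov}W_2$. Then $\mathbb EN(x+W_1)\le\mathbb EN(x+W_2)$ for every seminorm $N$ and every $x$.

(b) If $z$ is a standard normal vector and $\psi$ is $l$-Lipschitz, then $\mathbb P(\psi(z)>\mathbb E\psi(z)+lu)\le e^{-u^2/2}$ for $u>0$.

Part (a) is Jensen's inequality, since $W_2$ has the law of $W_1$ plus an independent centred vector. Part (b) is the Gaussian concentration inequality (Wainwright, 2019, Chapter 2).

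**Lemma 12.** Let $(z_j)$ be a centred Gaussian vector with unit variances and correlation matrix $\mathbf R$. For bounded measurable functions $f_j$,
$$\operatorname{Var}\sum_jf_j(z_j)\le\|\mathbf R\|\sum_j\operatorname{Var}f_j(z_j).$$

**Proof** Let $a_l$ be the vector of the $l$-th coefficients of the $f_j$ in the orthonormal Hermite basis. The left-hand side equals $\sum_{l\ge1}a_l'\mathbf R^{\circ l}a_l$, where $\circ$ denotes the entrywise product. By the Schur product theorem,
$$\|\mathbf R\|I-\mathbf R^{\circ l}=(\|\mathbf R\|I-\mathbf R)\circ\mathbf R^{\circ(l-1)}\succeq0 .$$
Summing over $l$ proves the claim. ❑

### A.2 Matrices

The following restricted invertibility result is Theorem 2 of Spielman and Srivastava (2012), applied to $\mathbf R^{1/2}$ and the standard basis.

**Lemma 13.** Let $\mathbf R$ be a $p\times p$ correlation matrix and $0<u<1$. There is an index set $J$ with $|J|\ge\lfloor u^2p/\|\mathbf R\|\rfloor$ and $\mathbf R_{JJ}\succeq(1-u)^2I$.

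Let $G$ be a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. For fixed $s>1$ and $d\to\infty$,
$$\|G\|\to2,\qquad \|G+se_1e_1'\|\to s+1/s\tag{9}$$
in probability (Benaych-Georges and Nadakuditi, 2012, Section 3.1). By Lemma 11(b) the expectations converge as well.

**Lemma 14.** Let $\phi(M)=\mathbb E\|G+M\|$. For every $\epsilon_0\in(0,1)$ there is a $\delta_0>0$ such that, for all large $d$, the inequality $\phi(M)\le2+\delta_0$ implies $\|M\|\le1+\epsilon_0$ and $\|M\|_F^2\le\epsilon_0d$.

**Proof** The function $\phi$ is convex and invariant under orthogonal transformations from either side. We may therefore assume that $M$ is diagonal with decreasing nonnegative entries. Averaging over sign changes and over permutations gives
$$\phi(M)\ge\phi(\|M\|e_1e_1'),\qquad \phi(M)\ge\phi(\bar sI),\quad\text{where }\bar s=\operatorname{tr}(M)/d .$$

Suppose that $\|M\|>1+\epsilon_0$. As $s\mapsto\phi(se_1e_1')$ is even and convex, $\phi(M)\ge\phi((1+\epsilon_0)e_1e_1')$. By (9), the right-hand side has a limit greater than 2.

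Suppose instead that $\|M\|\le2$ and $\|M\|_F^2>\epsilon_0d$. Then $\bar s\ge\epsilon_0/2$. Every matrix of spectral norm at most $\bar s$ is a convex combination of matrices $\bar sO$ with $O$ orthogonal. For an independent copy $\tilde G$ of $G$, we thus have $\phi(\bar sI)\ge\phi(\epsilon_0\tilde G/6)$ whenever $\|\tilde G\|\le3$. It follows that
$$\phi(M)\ge\mathbb E\big[\|G+\epsilon_0\tilde G/6\|\,\mathbb 1\{\|\tilde G\|\le3\}\big]\to2\sqrt{1+\epsilon_0^2/36}>2 .$$
Neither lower bound depends on $M$, which completes the proof. ❑
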